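# CERTIFIED DECISION TRANSFER ACROSS REVIEW PRICES: NEAR-MINIMAX RATES CLASS BY CLASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An upgrade to a review queue should recover the gain that new models offer and should never be worse than the policy it replaces. We ask how many historical positives this takes when the law of positives is stable and current traffic is unlabeled. A policy earns its recall minus a price per review. Regret against the best candidate is averaged over a range of prices with bounded ratio, and the deployed policy may be randomized and lie outside the candidate class. We introduce the *ladder dimensions* $\tau_1\le\tau_2\le\cdots$ of a class, which run from its VC dimension to its threshold dimension. Given $m$ i.i.d. positives and enough i.i.d. traffic, the minimax average regret of every class with $\tau_3\ge3$ is
$$\min\Big\{1,\ \inf_{K\ge1}\big(\tau_K/m+K^{-2}\big)\Big\}$$
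up to polylogarithmic factors. No margin or realizability condition is needed. In particular, the rate is nearly $1/m$ exactly when the Littlestone dimension is finite. For any reference that is worth running at the lowest price, the rate is attained by a procedure that, with high probability, is at least as good as the reference at every price. In contrast, approve-or-reject gates and rules confined to the reference workload can lose order $m^{-1/2}$ with only two models. The rate also holds for $F_\beta$ averaged over $\beta\in[1/3,3]$, when prevalence is known and the reference $F_1$ is bounded below.

## 1 INTRODUCTION

A fraud or moderation team usually has to change models before it learns the outcomes of current cases. Its evidence is an archive of confirmed positives and a stream of unlabeled traffic. Anonymous (2027) showed that this evidence can certify a replacement: Certified Rate Matching (C-RM) gives one candidate the workload of the reference and approves it if a paired test succeeds. The test is safe, but it leaves most of the gain unused. In their GoEmotions audit it raises mean F1 from .5282 to .5311, while the candidate reaches .5726.

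The underlying question is how much of the available gain any safe procedure can recover from $m$ positives. At a single operating point, the worst-case shortfall has order $\sqrt{d/m}$ for candidates of VC dimension $d$. Operating points vary, however, with prevalence, review cost and the weight on recall. One distribution need not be hard at many of them.

Consider two models that each select 120 cases and share 100. The candidate adds 20 cases and drops 20. If these two groups have almost the same precision, the models are hard to compare at every review price. Yet the decision is easy at most prices: review both groups when reviews are cheap, and neither when they are expensive. Only prices close to the common precision remain difficult.

For a large class there are far too many disagreement cells to treat separately. We show that the difficulty is still governed by one combinatorial object. If many prices are hard at once, the class must contain a *ladder*: ordered groups of cases, each of which can be labeled freely while all higher groups are selected and all lower groups are rejected.

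The contributions are:

- **A minimax rate for each class.** Ladder sizes determine the price-averaged regret of every class with $\tau_3\ge3$, at every sample size, up to polylogarithmic factors (Theorems 1 and 2). For a fixed class the rate is nearly $1/m$, nearly $m^{-2/3}$, or constant.
- **Certification at almost no average cost.** Arbitrary proposals of bounded workload can be made safe at all prices with average loss nearly $1/m$ (Theorem 3). Approve-or-reject gates cannot improve on $m^{-1/2}$ (Proposition 1).
- **Consequences for F-measure and workload.** The guarantees extend to $F_\beta$ with known prevalence and a reference of nontrivial quality. They also extend to a review budget pooled over windows whose known prevalence varies continuously (Corollaries 2 and 3).

## 2 RELATED WORK

**Conservative policy and model updates.** High-confidence policy improvement keeps a baseline unless a test supports a change (Thomas et al., 2015). C-RM does this with positives and unlabeled traffic, and we take from it the data model and the use of paired disagreements. Learning from such data goes back at least to Blanchard et al. (2010). Joshi et al. (2026) post-process a policy under a risk constraint using labeled calibration data. Our subject is the least regret compatible with safety.

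**Fast rates in classification.** At a fixed cost, the minimax agnostic rate is known up to constants, including its dependence on the best error (Mathiasen et al., 2026). Margin conditions give faster rates (Massart & Nédélec, 2006). Bousquet & Zhivotovskiy (2021) obtain fast rates without them by allowing abstention. Their observation that disagreement among near-optimal classifiers can be turned into a gain is an ancestor of our argument. Hanneke & Moran (2026) characterize distribution-dependent agnostic rates using infinite Littlestone trees. Our bounds are uniform over distributions.

**Learning for many costs.** Omniprediction competes with a class under many losses at once (Gopalan et al., 2022). For the worst loss, the near-optimal rate has order $\sqrt{d/m}$ (Okoroafor et al., 2025; Gibbs & Tibshirani, 2025). Like Gibbs and Tibshirani, we fit each operating point separately and then combine the fits. The combining step uses the minimax method of Lee et al. (2022) and the product update of Cesa-Bianchi et al. (2007). The exponent $2/3$ already appears in second-order multicalibration and swap-agnostic learning (Hu et al., 2025; Collina et al., 2026; Okoroafor, 2026), and we do not claim it as new. Our lower bound is a staircase construction of the kind used by Collina et al. The new elements are the class-by-class characterization, the extraction of ladders from hard prices, and the cost of certification.

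## 3 DECISION-TRANSFER SETUP AND METHOD

Let $P$ be the law of positives, shared by the archive and the target, and let $Q$ be the law of target traffic. A policy is a function $\pi:\mathcal X\to[0,1]$ giving the probability of review. Its recall is $P\pi$, its workload is $Q\pi$, and its utility at price $\lambda$ is
$$U_\lambda(\pi)=P\pi-\lambda Q\pi .$$
The candidates form a class $\mathcal H$ of binary policies that contains the empty policy and has VC dimension $d\ge1$. Put
$$V(\lambda)=\sup_{h\in\mathcal H}U_\lambda(h),\qquad \operatorname{Reg}_\lambda(\pi)=[V(\lambda)-U_\lambda(\pi)]_+ .$$
Because of the positive part, a gain at one price cannot offset a loss at another.

**Standing assumptions.** Prices range over $I=[\lambda_0,B\lambda_0]$, where $B\ge2$ and $\lambda_0\ge1/B$. The *average regret* of a family $(\pi_\lambda)$ is $|I|^{-1}\int_I\operatorname{Reg}_\lambda(\pi_\lambda)\,d\lambda$. We observe $m$ draws from $P$ and $n=\lceil\lambda_0m\rceil$ draws from $Q$, all independent; further traffic is discarded. At prevalence $q$, natural prices have order $1/q$, so the traffic sample contains about as many positives as the archive. The reference $R$ is fixed and satisfies $\lambda_0QR\le1$. This holds whenever $U_{\lambda_0}(R)\ge0$.

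Fix $\delta\in(0,1/2]$ and let $\Lambda=\log(3(m+n)/\delta)$. Positive constants $c,C$ depend only on $B$. We write $a\lesssim b$ if $a\le C\Lambda^{s}b$ for an absolute exponent $s$. **Nothing hidden by this notation depends on $\mathcal H$, $P$ or $Q$.**

**Ladders.** A *$K$-ladder* consists of disjoint finite sets $A_1,\dots,A_K\subseteq\mathcal X$, possibly empty, with the following property. For each $k$ and each $E\subseteq A_k$, some $h\in\mathcal H$ equals $0$ on all lower blocks, $\mathbf 1_E$ on $A_k$, and $1$ on all higher blocks. Let $\tau_K$ be the supremum of $\sum_k|A_k|$, and define
$$\varepsilon_m(\mathcal H)=\inf_{K\ge1}\Big(\frac{\tau_K}{m}+\frac1{K^2}\Big).\tag{1}$$
Then $\tau_1=d$. A ladder remains a ladder if points are deleted or blocks are split. Hence $\tau_\infty=\sup_K\tau_K$ is the threshold dimension: the supremum of the lengths of sequences on which $\mathcal H$ realizes every cutoff. Also,
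$$\min\{K,\tau_\infty\}\le\tau_K\le\min\{Kd,\tau_\infty\}.\tag{2}$$

**Price grid.** Let $\Delta=|I|/m$ and $\lambda_j=\lambda_0+j\Delta$ for $j=1,\dots,m$. Policy $j$ serves the cell of length $\Delta$ ending at $\lambda_j$. We analyze it on $J_j=[\lambda_j-\theta\lambda_0,\lambda_j+\theta\lambda_0]$, where $\theta\lambda_0$ is a positive integer multiple of $\Delta$ and $\theta$ is at most a small constant $\theta_0(B)$. Except for F-measure, we take $\theta\lambda_0=\Delta$.

**Proposal, reconciliation and certification.** At each grid price, we find a large, well-separated family of nearly optimal candidates and average it into a vote. We then learn one randomized score that overrides a vote whenever the score is far from that vote's price. Finally, we test the resulting proposal against $R$. If the test is inconclusive, we reconcile the proposal with $R$ and test again.

## 4 DECISION-REGRET AND STATISTICAL ANALYSIS

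We first give the rate, then isolate the cost of certification, and then turn to other objectives. Proofs are in the appendices.

### 4.1 What a class of candidates costs

**Theorem 1 (certified transfer at the ladder rate).** Under the standing assumptions, there is a procedure whose output satisfies the following with probability at least $1-\delta$:

1. $U_\lambda(\pi_\lambda)\ge U_\lambda(R)$ for every $\lambda\in I$;
2. the average regret is $\lesssim\varepsilon_m(\mathcal H)$;
3. $\operatorname{Reg}_\lambda(\pi_\lambda)\lesssim\sqrt{d/m}$ for every $\lambda\in I$.

**Theorem 2 (lower bound for each class).** Suppose $\lambda_0\ge1$ and $\tau_3\ge3$. For every procedure there is a pair $(P,Q)$ on which its expected average regret is at least $c\min\{1,\varepsilon_m(\mathcal H)\}$. This holds even if $Q$ is known and safety is not required. The pair satisfies $Q\ge qP$ with $q=1/(8\lambda_0)$, so $Q$ is a traffic law of prevalence $q$.

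Regret is at most $1+B$ when part 1 holds and at most $1+B\lambda_0$ always. Taking $\delta=1/(2n)$ therefore shows that the two theorems match in expectation. Up to logarithms, a small average regret $\varepsilon$ takes $\tau_{\lceil1/\sqrt\varepsilon\rceil}/\varepsilon$ positives.

The upper bound rests on an alternative. A price is hard only if many well-separated candidates are nearly optimal there. If the learned score often overrides their vote, the overrides earn enough to cancel the regret. If it rarely does, these candidates vary freely near one level of the score and follow the score elsewhere. They then supply a block of a ladder.

The threshold dimension is finite if and only if the Littlestone dimension is finite, a theorem of Shelah and Hodges (see Alon et al., 2019). Equations (1) and (2) give the following.

**Corollary 1 (three rates).** Fix $I$ with $\lambda_0\ge1$ and a class with $\tau_3\ge3$. Up to powers of $\log m$ and class-dependent constants, its minimax expected average regret is:

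- $1/m$ if its Littlestone dimension is finite;
- $m^{-2/3}$ if its Littlestone dimension is infinite and its VC dimension is finite;
- $1$ if its VC dimension is infinite.

### 4.2 What certification costs

The next result involves no candidate class.

**Theorem 3 (certifying arbitrary proposals).** Let $S_1,\dots,S_m$ be policies fixed independently of the samples, with $\lambda_0QS_j\le2$. There is a procedure returning $\pi_1,\dots,\pi_m$ such that, with probability at least $1-\delta$:

1. for each $j$, either $\pi_j=R$, or $U_\lambda(\pi_j)\ge\max\{U_\lambda(R),U_\lambda(S_j)\}$ throughout $J_j$;
2. the losses $L_j=\sup_{\lambda\in J_j}[U_\lambda(S_j)-U_\lambda(\pi_j)]_+$ satisfy
$$\frac1m\sum_jL_j\le C\Big(\frac{\Lambda^2}m+\theta^2\Big),\qquad \max_jL_j\le C\Big(\sqrt{\Lambda/m}+\theta\Big).$$

The freedom to change the workload is essential.

**Proposition 1 (gates and matched workloads are slow).** There are two binary policies $R,S$ and a law $Q$ with $QR=QS$ for which $\mathcal H=\{0,R,S\}$ has $\varepsilon_m(\mathcal H)=1/m$ and the following holds. Every procedure whose outputs obey $Q\pi_\lambda\le QR$ has expected average regret at least $1/(16\sqrt m)$ for some $P$. This includes every rule that chooses or randomizes between $R$ and $S$.

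### 4.3 F-measure and pooled workload

At prevalence $q$, we have $F_\beta(\pi)=(1+\beta^2)qP\pi/(\beta^2q+Q\pi)$. Maximizing it amounts to maximizing utility at a distribution-dependent price (Koyejo et al., 2014).

**Corollary 2 (F-measure).** Suppose $q$ is known, $R\in\mathcal H$, $F_1(R)\ge f_0$ for a known $f_0>0$, and at least $m/q$ traffic cases are available. There is a procedure such that, with probability at least $1-\delta$, $F_\beta(\pi_\beta)\ge F_\beta(R)$ for every $\beta\in[1/3,3]$, and
$$\int_{1/3}^3\Big[\sup_{h\in\mathcal H}F_\beta(h)-F_\beta(\pi_\beta)\Big]_+d\beta\lesssim\varepsilon_m(\mathcal H).$$
Here the constants depend only on $f_0$. If $\tau_3\ge3$, $q\le1/8$ and $f_0\le7/8$, then for every procedure some admissible $(P,Q,R)$ makes the expected integral at least $c\min\{1,\varepsilon_m(\mathcal H)\}$.

Theorem 1 assumes no relation between $P$ and $Q$. Under label shift we may therefore let $Q$ be the law of negatives. In a window of prevalence $q$, a policy finds $qP\pi$ positives per case at workload $qP\pi+(1-q)Q\pi$.

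**Corollary 3 (a budget pooled over windows).** In this label-shift setting, let each window have a known random prevalence $q\le\bar q$. On the event of Theorem 1, take any $t>0$ for which $\lambda=t(1-q)/q$ lies in $I$ and has density at most $b/\lambda_0$, and deploy $\pi_\lambda$. Any schedule $q\mapsto h_q\in\mathcal H$ with no larger mean workload finds $\lesssim b\bar q\,\varepsilon_m(\mathcal H)$ more positives per case on average. If the deployed mean workload equals that of $R$, the deployed schedule finds at least as many positives as $R$ on average.

**Scope.** We assume that the whole law of positives is stable, whereas C-RM needs stability only for two fixed policies. The guarantees concern population performance. The proposal step searches over subsets of the class and is not claimed to be computationally efficient. Logarithmic factors have not been optimized.

## 5 EXAMPLES

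We report no experiments. Table 1 evaluates the rate for several classes.

Table 1: Ladder dimensions and rates, for $m\ge p$.

| Candidates | $\tau_K$ | $\varepsilon_m$ |
|---|---|---|
| $p$ frozen policies and the empty policy | $\le p$ | $\le p/m$ |
| Unions of any of $p$ fixed alert rules | $\le p$ | $\le p/m$ |
| Such a union together with a free cutoff on one score | $\le p+K$ | $O(p/m+m^{-2/3})$ |
| Halfspaces in $\mathbb R^p$ | $\Theta(pK)$ | $\Theta((p/m)^{2/3})$ |

A ladder of size $T$ needs $T+1$ policies, which gives the first row. For the next two, take $x\in A_k$ and a candidate that selects $x$ and no other point of $A_1\cup\dots\cup A_k$. If it does so through the score, then $x$ has the unique highest score in $A_k$. Otherwise it uses a rule, and distinct points need distinct rules. For halfspaces, place $p$ affinely independent points on each of $K$ parallel hyperplanes and use (2).

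The last three classes can all have VC dimension of order $p$, and hence the same worst-case rate at a single price. Their average rates differ polynomially.

## 6 CONCLUSION

Averaged over review prices, the number of positives needed for a near-optimal upgrade is determined, up to logarithms, by the ladders in the candidate class. Requiring that the upgrade never be worse than the reference does not change this rate. Restricting the decision to approval or rejection at a matched workload can change it from nearly $1/m$ to $1/\sqrt m$.

## A NOTATION AND CONCENTRATION

We make the usual measurability assumptions on $\mathcal H$. Let $\nu=P+\lambda_0Q$ and $\|f\|=\int|f|\,d\nu$, and extend $U_\lambda$ linearly to signed functions. For $\lambda\in J_j$,
$$|U_\lambda(f)-U_{\lambda_j}(f)|\le\theta\|f\|.\tag{3}$$

A *batch of size $m'$* contains $m'$ positives and $\lfloor\lambda_0m'\rfloor$ traffic cases. We always have $m'\ge C\Lambda$. Write $\widehat U_\lambda$ and $\|\cdot\|_{\rm e}$ for the empirical utility and norm. For fixed $f:\mathcal X\to[-1,1]$ and $x\ge1$, Bernstein's inequality gives, with probability at least $1-8e^{-x}$ and for all $\lambda\in I$,
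$$|\widehat U_\lambda(f)-U_\lambda(f)|+\big|\|f\|_{\rm e}-\|f\|\big|\le C\Big(\sqrt{\|f\|x/m'}+x/m'\Big).\tag{4}$$

We also use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Section 5.1). Let $\widehat\mu$ be the empirical measure of $k\le m+n$ draws from $\mu$. With probability at least $1-\delta/20$, every set $E=\{h\ne h'\}$ with $h,h'\in\mathcal H$ satisfies
$$|\widehat\mu(E)-\mu(E)|\le C\Big(\sqrt{\mu(E)\,d\Lambda/k}+d\Lambda/k\Big).\tag{5}$$
Dividing $\delta$ by a fixed polynomial in $m$ changes $\Lambda$ by a constant factor. We use this in union bounds without further comment.

## B RECONCILING POLICIES ACROSS PRICES

Suppose policies $v_j$ and widths $w_j$ are given for $j$ in some subset of the grid. The *band* of $j$ is $Z_j=[\lambda_j-w_j\lambda_0,\lambda_j+w_j\lambda_0]$. For $z\in[0,\infty]$, set
$$t_j(x,z)=\begin{cases}v_j(x),&z\in Z_j,\\ \mathbf 1[z>\lambda_j],&z\notin Z_j.\end{cases}$$
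A randomized score is a Markov kernel $\zeta(dz\mid x)$. It defines the measure $\tilde\nu(dx,dz)=\nu(dx)\zeta(dz\mid x)$, the reconciled policy $v_j^+$, and the *override mass* $O_j$:
$$v_j^+(x)=\int t_j(x,z)\,\zeta(dz\mid x),\qquad O_j=\int|t_j-v_j|\,d\tilde\nu\ \ge\ \|v_j^+-v_j\|.$$
The mass of a band means $\tilde\nu(\mathcal X\times Z_j)$.

**Lemma B.1 (overrides earn utility).** Let $C_0=4(B+2)$ and $w_j\in[C_0\theta,1]$. From a fresh batch one can construct $\zeta$ such that, with probability at least $1-\delta$, for all $j$ and all $\lambda\in J_j$,
$$U_\lambda(v_j^+)-U_\lambda(v_j)\ge\frac{w_jO_j}{C_0}-\frac{C\Lambda}{m'w_j}.\tag{6}$$

**Proof.** Put $\omega=1/(1+\lambda_0)$ and $T=\lfloor\lambda_0m'/2\rfloor$, so that $cm'\le T\omega\le m'/2$. In each of $T$ rounds draw $Y\sim\mathrm{Bernoulli}(\omega)$. Let $X$ be the next unused positive if $Y=1$, and the next unused traffic case otherwise. The batch runs out with probability at most $e^{-m'/6}\le\delta/2$. We may therefore analyze an i.i.d. stream, in which $X$ has law $\omega\nu$.

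Let $a_j=\lambda_j/\lambda_0\in[1,B]$, $c_0=1/(B+2)$ and $\gamma_j=c_0w_j/(4(B+1)^2)$. Define
$$f_j(x,y,z)=\gamma_j\Big(c_0w_j|t_j-v_j|-\big(y-a_j(1-y)\big)(t_j-v_j)\Big).$$
Then $|f_j|\le\gamma_j(B+1)|t_j-v_j|\le1/2$.

Fix $x$, suppose $y=1$ has odds $\rho\in[0,\infty]$, and choose $z=\lambda_0\rho$. The mean of $y-a_j(1-y)$ is $(\rho-a_j)/(1+\rho)$. If $z\notin Z_j$, this mean has absolute value at least $c_0w_j$, and its product with $t_j-v_j$ is nonnegative. If $z\in Z_j$, then $f_j=0$. Thus this one choice of $z$ gives $\mathbb E_yf_j\le0$ for all $j$.

Maintain weights $W_j$, initially $1$. Only the position of $z$ among the band endpoints matters, so the minimax theorem for finite games applies. At each $x$ it gives a distribution of $z$ whose averages $\bar f_j$ satisfy
$$\sum_jW_j\bar f_j(x,y)\le0\qquad\text{for both }y=0,1 .$$
Taking the solution of least Euclidean norm makes this choice measurable. After observing $(X,Y)$, multiply $W_j$ by $1+\bar f_j(X,Y)$. The total weight never increases, so $W_j\le m$. Let $\zeta$ be the average of the $T$ kernels used.

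Write $\mathbb E_s$ for expectation in round $s$ given the past. Since $(1+f)^{-1}\le1-f+2f^2$ for $|f|\le1/2$, the process
$$W_j^{-1}\exp\sum_s\mathbb E_s[\bar f_j-2\bar f_j^2]$$
is a nonnegative supermartingale starting at $1$. By Markov's inequality and $W_j\le m$, with probability at least $1-\delta/2$ the final sum is at most $\log(2m^2/\delta)$ for every $j$.

By Jensen's inequality and the choice of $\gamma_j$, that sum is at least
$$T\omega\gamma_j\Big(\tfrac12c_0w_jO_j-U_{\lambda_j}(v_j^+-v_j)\Big).$$
Rearranging bounds the gain at $\lambda_j$. By (3), moving to $\lambda\in J_j$ costs at most $\theta O_j\le c_0w_jO_j/4$, which proves (6). ∎

## C PROPOSALS AT THE LADDER RATE

In this appendix we split half of the data into $C\Lambda$ batches of size $m'\ge cm/\Lambda$. Put $\ell=Cd\Lambda/m'$ with $C$ large, and assume $\ell\le1$.

### C.1 A separated family of near-optimal candidates

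The first lemma is a form of localization (Koltchinskii, 2006) that returns a witness for its own error bound.

**Lemma C.1.** One can construct nonempty finite families $G_j\subseteq\mathcal H$ and numbers $D_j\in\{\ell,2\ell,4\ell,\dots\}$ with $D_j\le4$ such that the following holds with probability at least $1-\delta$. Put $u_j=\log|G_j|$ and $r_j=\sqrt{u_jD_j/m}$. For every $j$, we have $u_j\le Cd\Lambda$, distinct members of $G_j$ are at distance at least $D_j$, and each $h\in G_j$ satisfies
$$\|h\|\le11,\qquad \operatorname{Reg}_{\lambda_j}(h)\lesssim r_j+d/m .$$

**Proof.** Compute $\|\cdot\|_{\rm e}$ on a pilot batch. By (5), for all $h,h'\in\mathcal H$,
$$\|h-h'\|\le2\|h-h'\|_{\rm e}+\ell,\qquad\|h-h'\|_{\rm e}\le2\|h-h'\|+\ell.\tag{7}$$
Let $F_0$ contain one candidate for each pattern on the pilot batch with $\|h\|_{\rm e}\le5$. Then $\log|F_0|\le Cd\Lambda$, and its members have norm at most $11$. A candidate with nonnegative utility at a price in $I$ has norm at most $2$, so it has a representative in $F_0$ within distance $\ell$. The best member of $F_0$ therefore has regret at most $B\ell$.

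Fix $j$. For nonempty $F\subseteq F_0$, let $\psi(F)$ be the maximum of $\sqrt{D\log|G|/m}$ over $D\in\{\ell,2\ell,4\ell,\dots\}\cap(0,4]$ and nonempty $G\subseteq F$ whose pairwise empirical distances exceed $3D$. By (7), the true distances in such a $G$ are at least $D$.

We claim that, for $F$ fixed before a fresh batch,
$$\max_{h,h'\in F}|(\widehat U_{\lambda_j}-U_{\lambda_j})(h-h')|\le e(F):=M_0\big(\psi(F)+d/m\big)\tag{8}$$
except with probability $\delta/(Cm^2)$, where $M_0\lesssim1$ is a known quantity.

To see this, put $N_{-1}=F$. For $i\ge0$, let $N_i$ be a maximal subset of $N_{i-1}$ whose empirical distances exceed $3\cdot2^i\ell$. The empirical diameter is at most $10$, so $N_i$ is a singleton after $O(\Lambda)$ levels. Link each member of $N_{i-1}$ to a nearest member of $N_i$. These links have true length at most $7\cdot2^i\ell$, and they vanish if $|N_{i-1}|=1$. Otherwise apply (4) to each with $x=\log|N_{i-1}|+C\Lambda\lesssim\log|N_{i-1}|$. The error per link is $\lesssim d/m$ for $i=0$ and $\lesssim\psi(F)+d/m$ for $i\ge1$. Summing over levels proves (8).

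Now, using a fresh batch in each round, let $F_{i+1}$ consist of the members of $F_i$ whose empirical utility is within $e(F_i)$ of the largest. By (8), the best member of $F_0$ always survives, and each member of $F_{i+1}$ has regret at most $B\ell+2e(F_i)$.

Stop at the first $i$ with $e(F_{i+1})\ge e(F_i)/2$. This takes $O(\Lambda)$ rounds, because $1/m\le e(F)/M_0\le C$. Let $(G_j,D_j)$ attain $\psi(F_{i+1})$. Its members have regret at most $B\ell+4M_0(r_j+d/m)$. The same batches serve all $j$ by a union bound. ∎

### C.2 Hard prices form a ladder

Let $v_j$ be the average of the policies in $G_j$. The next lemma is deterministic on the event of Lemma C.1 and holds for any randomized score.

**Lemma C.2 (ladder extraction).** Let $\eta=c/\Lambda$ with $c$ sufficiently small. Suppose $k$ indices have disjoint bands and satisfy
$$D_j=D,\qquad \log2\le u\le u_j\le2u,\qquad O_j\le\eta D .$$
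Then $kD\le C$ and $ku\le C\Lambda\tau_k$.

**Proof.** *Separation inside the bands.* For $h\in G_j$, define its mismatch set
$$\mathcal M_j(h)=\{(x,z):z\notin Z_j,\ h(x)\ne\mathbf 1[z>\lambda_j]\}.$$
Outside the band $t_j$ is binary, so the average of $\tilde\nu(\mathcal M_j(h))$ over $G_j$ equals $O_j$. Let $G_j'$ consist of the members with mismatch mass at most $D/4$. Markov's inequality gives $|G'_j|\ge(1-4\eta)|G_j|>1$. Any two members of $G_j'$ disagree on a set of mass at least $D/2$ inside the band.

In particular, every band has mass at least $D/2$. A member of $G'_j$ for the lowest index equals $1$ on the other bands, except on mass $D/4$. Hence $(k-1)D/2\le11+D/4$, and so $kD\le C$.

*Sampling.* Draw $N=\lceil16u(1+\lambda_0)/D\rceil$ independent points from $\tilde\nu/(1+\lambda_0)$, and regard them as distinct indexed points. The bounds on $u$ and $D$ give
$$N\le32u(1+\lambda_0)/D\le C(m+n).$$
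We choose $c$ so that $\eta\le1/(8192\log(N+1))$. Call $j$ *good* if both of the following hold:

- the members of $G_j'$ have distinct patterns on the sample points in band $j$;
- the number of sample points in $\mathcal M_j(h)$, averaged over $h\in G_j$, is at most $128\eta u$.

The first condition fails with probability at most $e^{4u}e^{-8u}\le1/16$. The average in the second has expectation at most $32\eta u$, so that condition fails with probability at most $1/4$. We can therefore fix a sample with at least $k/2$ good indices.

*A common set of mismatches.* Let $b=1024\eta u$ and let $j$ be good. At most one eighth of $G_j$ has more than $b$ sampled mismatches. So at least $\frac34|G_j|$ members of $G_j'$ have at most $b$. There are at most $(N+1)^b\le e^{u/4}$ possible sets of that size. Hence some subfamily of $G'_j$ of size at least
$$\tfrac34e^{3u/4}\ge e^{u/4}$$
shares one set $E_j$ of sampled mismatches, with $|E_j|\le b$.

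This subfamily has distinct patterns in band $j$. By the Sauer–Shelah lemma, it shatters a set $A_j'$ of sample points in that band with
$$|A_j'|\ge s:=\frac{u}{4\log(N+1)}\ge2b .$$

*The ladder.* Delete from every $A_j'$ all points that lie in some $E_i$ with $i$ good, and call the remainder $A_j$. The sets $A'_j$ are disjoint, so the remainders have total size at least $(k/2)(s-b)\ge ks/4$.

The subfamily of $j$ shatters $A_j$. Every other block lies outside band $j$ and avoids $E_j$, so the subfamily equals $0$ on lower blocks and $1$ on higher blocks. Any two remaining points are thus distinguished by a candidate and have different $x$-coordinates. These coordinates form a ladder with at most $k$ blocks, and $\tau_k\ge ku/(16\log(N+1))$. ∎

### C.3 Summing over prices

**Proposition C.3.** One can construct $S_1,\dots,S_m$ such that, with probability at least $1-\delta$,
$$\max_j\operatorname{Reg}_{\lambda_j}(S_j)\lesssim\sqrt{d/m},\qquad \frac1m\sum_j\sup_{\lambda\in J_j}\operatorname{Reg}_\lambda(S_j)\lesssim\varepsilon_m(\mathcal H)+\theta^2 .$$
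The hidden factors do not depend on $\theta$.

**Proof.** *Moving within $J_j$.* On $[0,\infty)$ the function $V$ is convex, nonincreasing and valued in $[0,1]$. Its slopes beyond $\lambda_0/2$ therefore lie in $[-2/\lambda_0,0]$. Put
$$\sigma_j=V(\lambda_j-\theta\lambda_0)+V(\lambda_j+\theta\lambda_0)-2V(\lambda_j)\ge0.$$
Within each of the $\theta\lambda_0/\Delta$ residue classes of $j$, these terms telescope to at most $2\theta$. So their average is at most $2\theta^2$.

The function $V(\lambda)-U_\lambda(v_j)$ is convex and nonnegative. On $J_j$ it is at most the sum of its endpoint values, which gives
$$V(\lambda)-U_\lambda(v_j)\le\sigma_j+2\operatorname{Reg}_{\lambda_j}(v_j).\tag{9}$$

*Construction.* Let $1\le W\lesssim1$ be chosen below. Call $j$ *light* if $r_j\le d/m$ or $Wr_j/D_j>1/2$. In the second case, $r_j=u_jD_j/(mr_j)\le2Wu_j/m\lesssim d/m$. For light $j$ take $S_j=v_j$. By (9), its regret on $J_j$ exceeds $\sigma_j$ by $\lesssim d/m$.

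For the other indices, $u_j\ge\log2$. Apply Lemma B.1 with $w_j=Wr_j/D_j+C_0\theta\le1$, and take $S_j=v_j^+$. We have
$$\frac{\Lambda}{m'w_j}\le\frac{\Lambda D_j}{m'r_j}=\frac{\Lambda m\,r_j}{m'u_j}\lesssim r_j .$$
Combining (6), (9) and Lemma C.1 gives, on $J_j$,
$$V(\lambda)-U_\lambda(S_j)\le\sigma_j+M_1r_j-w_jO_j/C_0,\tag{10}$$
where $1\le M_1\lesssim1$ does not depend on $W$. At $\lambda=\lambda_j$ the term $\sigma_j$ is not needed. Since $r_j\lesssim\sqrt{d/m}$, the first claim follows.

Set $W=C_0M_1/\eta$. If $O_j>\eta D_j$, the right side of (10) is at most $\sigma_j$. It remains to sum $r_j$ over the indices that are not light and have $O_j\le\eta D_j$.

*The remaining indices.* Divide them into $O(\Lambda^2)$ groups on which $D_j=D$ and $u\le u_j<2u$, with $u\in\{2^i\log2:i\ge0\}$. Within a group,
$$w_j\le w:=2W\sqrt{u/(mD)}+C_0\theta .$$
Choose a maximal subset of the group whose prices are more than $2w\lambda_0$ apart, and let $k$ be its size. Its bands are disjoint. By maximality and $w\lambda_0\ge\Delta$, the group occupies a fraction at most $5kw$ of the grid. Its contribution to the average is therefore
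$$\lesssim\min\{1,kw\}\sqrt{uD/m}.$$

Fix any $K\ge1$. If $k\le K$, Lemma C.2 gives
$$kw\sqrt{\frac{uD}m}\lesssim\frac{ku}m+\theta\sqrt{\frac{ku}m}\sqrt{kD}\lesssim\frac{\tau_K}m+\theta^2 .$$
If $k>K$, apply Lemma C.2 to $K$ of the chosen indices. Then $u\lesssim\tau_K/K$ and $D\le C/K$, so
$$\sqrt{\frac{uD}m}\lesssim\frac1K\sqrt{\frac{\tau_K}m}\le\frac{\tau_K}m+\frac1{K^2}.$$
Sum over the groups and take the infimum over $K$. The light indices are covered because $d/m\le\varepsilon_m(\mathcal H)$. ∎

## D PROOFS OF THE CERTIFICATION GUARANTEES

**Proof of Theorem 3.** Use three batches of size $\lfloor m/6\rfloor$, and put $\ell_0=C\Lambda/m$. If $\ell_0>1$, keeping $R$ suffices. Otherwise define
$$\widehat D(f)=2\|f\|_{\rm e}+\ell_0,\qquad \rho(D)=2\sqrt{\ell_0D}+\theta D .$$
The function $\rho(D)$ increases and $\rho(D)/D$ decreases. By (3) and (4), each function $f$ tested below at index $j$ satisfies
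$$\|f\|\le\widehat D(f)\le4\|f\|+3\ell_0,\qquad |\widehat U_{\lambda_j}(f)-U_\lambda(f)|\le\rho(\widehat D(f))\quad(\lambda\in J_j).\tag{11}$$
Let $W\ge C_0$ be a large constant, and require $\theta_0\le1/(2W)$. The procedure has three steps.

1. On the first batch, compute $D_j=\widehat D(S_j-R)$, $r_j=\rho(D_j)$ and $w_j=Wr_j/D_j$. If $\widehat U_{\lambda_j}(S_j-R)\ge r_j$, deploy $S_j$. Otherwise, if $w_j>1$, keep $R$.
2. On the second batch, apply Lemma B.1 to the remaining indices, with $v_j=(S_j+R)/2$.
3. On the third batch, put $f_j=v_j^+-R$. Deploy $v_j^+$ if $\widehat U_{\lambda_j}(f_j)-\rho(\widehat D(f_j))\ge2r_j$. Otherwise keep $R$.

*Safety.* If step 1 deploys $S_j$, then $U_\lambda(S_j-R)\ge0$ on $J_j$ by (11). If it does not, then $U_\lambda(S_j-R)\le2r_j$ on $J_j$. A policy deployed in step 3 gains at least $2r_j$ over $R$ on $J_j$. This proves part 1 and $L_j\le2r_j$. Since $D_j\le C$, it also proves the bound on $\max_jL_j$.

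*A loss implies few overrides.* If $w_j>1$, then $D_j\le16W^2\ell_0$ and $L_j\le C\ell_0$. Now let $w_j\le1$ and $L_j>0$. Then $U_\lambda(S_j-R)$ is positive somewhere on $J_j$, so it is at least $-2r_j$ throughout $J_j$. Also $\ell_0/w_j\le r_j$. Thus (6) gives
$$U_{\lambda_j}(f_j)\ge\frac W{C_0}\,r_j\frac{O_j}{D_j}-Cr_j .$$
Suppose $O_j\ge D_j/100$. Since $\|f_j\|\le O_j+D_j/2$, we have $\widehat D(f_j)\le CO_j$, and hence $\rho(\widehat D(f_j))\le Cr_jO_j/D_j$. The constants in the last three bounds do not depend on $W$. For $W$ large, step 3 then deploys $v_j^+$, contradicting $L_j>0$. Hence $O_j<D_j/100$.

*At most two disjoint bands per scale.* The condition $w_j\le1$ gives $D_j\ge6\ell_0$, so $\|S_j-R\|\ge D_j/8$ by (11). Outside the band $t_j$ is binary, and therefore
$$\int_{z\notin Z_j}\big(|S_j-t_j|+|R-t_j|\big)\,d\tilde\nu=2O_j<D_j/50 .\tag{12}$$
So band $j$ has mass at least $D_j/8-D_j/50>D_j/10$.

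Group these indices by $D\le D_j<2D$, where $D=2^i\ell_0\le C$. Suppose one group has three disjoint bands. By (12) for the lowest index, the integral of $1-R$ over the middle band is less than $D/25$. By (12) for the highest index, so is the integral of $R$. The middle band then has mass less than $2D/25<D/10$, a contradiction.

Every width in the group is at most $w=W\rho(D)/D$. The group is therefore covered by two intervals of length $4w\lambda_0$, and it contributes at most
$$Cw\rho(2D)\le C(\ell_0+\theta^2D)$$
to the average loss. Summing over the $O(\Lambda)$ dyadic values of $D$ proves part 2. ∎

**Proof of Theorem 1.** The reference has regret at most $1+B$. We may therefore assume that $d/m$ is smaller than any prescribed inverse power of $C\Lambda$, since otherwise keeping $R$ proves the theorem.

Take $\theta=(B-1)/m$ and apply Proposition C.3 to half of the data. Its first bound is then at most $1$. So $U_{\lambda_j}(S_j)\ge-1$, which implies $\lambda_0QS_j\le2$. Apply Theorem 3 to the other half. Part 1 follows at once, and part 2 follows by adding the two average bounds. Part 3 follows from the two maximum bounds, because $V$ and $\lambda\mapsto U_\lambda(S_j)$ are $(2/\lambda_0)$-Lipschitz on $I$. ∎

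## E LOWER BOUNDS

**Proof of Theorem 2.** Let $K$ be the least integer $K\ge3$ with $\tau_K/m\ge K^{-2}$, and put $\gamma=1/(2K)$. Either $K=3$ or $\varepsilon_m\le2/(K-1)^2$. In both cases $\gamma^2\ge c\min\{1,\varepsilon_m\}$.

Since $\tau_K\ge3$, there is a $K$-ladder with $T+2$ points, where $T\ge\max\{1,m/(3K^2)\}$. Set aside a point $x_-$ of the lowest nonempty block and a different point $x_+$ of the highest. Let $a_k=1+(k-\frac12)/K$. For signs $\xi\in\{\pm1\}^T$ and each remaining point $x\in A_k$, put
$$Q(x)=\frac1{16T\lambda_0},\qquad P_\xi(x)=\frac{a_k+\gamma\xi_x}{16T}.$$
Let $Q(x_+)=1/(8\lambda_0)$ and put the rest of $Q$ on $x_-$. Put the rest of $P_\xi$, which is at least $7/8$, on $x_+$. Then $Q\ge P_\xi/(8\lambda_0)$.

For $\lambda\in[\lambda_0,2\lambda_0]$, the unconstrained optimum $\mathbf 1[P_\xi(x)>\lambda Q(x)]$ splits at most one block, selects all higher blocks and rejects all lower ones. It is therefore realized in $\mathcal H$, and regret is a sum of nonnegative pointwise terms. If $|\lambda/\lambda_0-a_k|\le\gamma/2$, the remaining points of $A_k$ give
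$$\operatorname{Reg}_\lambda(\pi)\ge\frac\gamma{32T}\sum_{x\in A_k\setminus\{x_\pm\}}\big|\pi(x)-\mathbf 1[\xi_x=1]\big|.\tag{13}$$

We apply Assouad's argument. Flipping one sign changes $P_\xi$ by a $\chi^2$-divergence of at most $(\gamma/8T)^2(16T+8/7)\le0.3\gamma^2/T$. Since $m\gamma^2\le T$, Pinsker's inequality bounds the total variation between the two sample laws by $1/2$. For uniform signs, each summand in (13) therefore has expectation at least $1/4$. The price intervals for different $k$ are disjoint and have length $\gamma\lambda_0$. Integrating gives expected average regret at least $\gamma^2/(128(B-1))$. ∎

**Proof of Proposition 1.** Take three points. Let $Q(x_0)=Q(x_1)=1/(4B\lambda_0)$, with the rest of $Q$ on the third point. Let $R=\mathbf 1_{\{x_0\}}$ and $S=\mathbf 1_{\{x_1\}}$, so that $\tau_K=1$ for all $K$. With $\gamma=1/(4\sqrt m)$, put $P_\pm(x_1)=(1\pm\gamma)/2$ and $P_\pm(x_0)=(1\mp\gamma)/2$.

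The workload constraint implies $\pi(x_0)+\pi(x_1)\le1$. Since $V\ge1/4\ge\gamma$ on $I$, regret is at least $\gamma(1-\pi(x^*))$, where $x^*$ is the more probable point. By Pinsker's inequality the two sample laws have total variation at most $1/2$. So $1-\pi(x^*)$ has mean at least $1/4$ for a uniform sign, at every price. ∎

## F F-MEASURE AND POOLED WORKLOAD

**Proof of Corollary 2.** As before, assume $d/m$ is small, since otherwise $R$ suffices. Put
$$\kappa=\beta^2q\in[q/9,9q],\qquad \phi_\kappa(\pi)=\frac{P\pi}{\kappa+Q\pi},\qquad \lambda^*=\sup_{h\in\mathcal H}\phi_\kappa(h).$$
Then $F_\beta=(1+\beta^2)q\phi_\kappa$, and $\phi_\kappa(\pi)\ge\lambda$ if and only if $U_\lambda(\pi)\ge\lambda\kappa$. Also $V(\lambda^*)=\lambda^*\kappa$, so
$$[\lambda^*-\phi_\kappa(\pi)]_+=\frac{\operatorname{Reg}_{\lambda^*}(\pi)}{\kappa+Q\pi}.\tag{14}$$
In particular, the $F_\beta$ regret is at most $10\operatorname{Reg}_{\lambda^*}(\pi)$. Take $\lambda_0=f_0/(36q)$ and $B=324/f_0$. Then
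$$2\lambda_0\le\phi_\kappa(R)\le\lambda^*\le1/\kappa\le B\lambda_0,$$
and the standing assumptions hold.

*Choosing the price.* Let $\widehat\lambda(\kappa)$ be the maximum over $\mathcal H$ of the empirical version of $\phi_\kappa$. By (5), uniformly in $h$ and $\kappa$, the error in $Ph$ and the relative error in $\kappa+Qh$ are $\lesssim\sqrt{d/m}$. Hence $|\widehat\lambda-\lambda^*|\lesssim\lambda_0\sqrt{d/m}$, and $\widehat\lambda\in I$. Run Proposition C.3 and Theorem 3, and deploy the policy $\pi_j$ of the cell containing $\widehat\lambda(\kappa)$.

By the Lipschitz bounds used for Theorem 1, $\operatorname{Reg}_{\lambda^*}(S_j)\lesssim\sqrt{d/m}$, with a factor independent of $\theta$. Put $\lambda^-=\lambda^*-\operatorname{Reg}_{\lambda^*}(S_j)/\kappa$. We can thus fix $\theta\lesssim\sqrt{d/m}$ in advance so that $[\lambda^-,\lambda^*]\subseteq J_j$ for every $\kappa$.

*Safety.* By (14), $\phi_\kappa(S_j)\ge\lambda^-$. Let $\lambda'=\max\{\lambda^-,\phi_\kappa(R)\}$, which lies in $J_j$. One of $S_j$ and $R$ has utility at least $\lambda'\kappa$ at price $\lambda'$. If $\pi_j\ne R$, Theorem 3 shows that $\pi_j$ does too. Hence $\phi_\kappa(\pi_j)\ge\phi_\kappa(R)$.

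*Regret.* For $\kappa<\kappa'$, evaluate at $\kappa$ the empirical maximizer for $\kappa'$. Its empirical recall is at most $1$, which gives
$$\widehat\lambda(\kappa)-\widehat\lambda(\kappa')\ge\widehat\lambda(\kappa')^2(\kappa'-\kappa)\ge\lambda_0^2(\kappa'-\kappa).$$
Each cell is therefore used on a set of $\beta$ of length at most $C/m$. By (14), the integral is $\lesssim\varepsilon_m+\theta^2\lesssim\varepsilon_m$.

*Lower bound.* Use the construction of Theorem 2, now with $\lambda_0=1/(8q)$. Let $R\in\mathcal H$ select only $x_+$ on the ladder, so that $F_1(R)\ge7/8$. Let $V_\xi$ and $\lambda^*_\xi$ be the optima over all policies, and allow $\xi=0$.

On $[\lambda_0,2\lambda_0]$ we have $5/8\le V_0\le1$. The value of $\kappa$ with $\lambda_0^*=\lambda$ is $V_0(\lambda)/\lambda$. It lies in $[5/(16\lambda_0),1/\lambda_0]$, so $\beta^2\in[5/2,8]$, and it decreases in $\lambda$ at rate at least $5/(32\lambda_0^2)$. Hence the sets of $\beta$ on which $|\lambda^*_0/\lambda_0-a_k|\le\gamma/4$ are disjoint and have length at least $c\gamma$.

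The total variation between $P_\xi$ and $P_0$ is at most $\gamma/16$. On these sets, therefore, $|\lambda_\xi^*-\lambda_0^*|\le\gamma/(16\kappa)\le\gamma\lambda_0/5$. So the optimum is realized in $\mathcal H$, and (13) applies at $\lambda_\xi^*$ for every $\xi$.

If $Q\pi\le2/\lambda_0$, then (14) shows that the $F_\beta$ regret is at least a constant times the right side of (13). If $Q\pi>2/\lambda_0$, then $\phi_\kappa(\pi)<\lambda_0/2$. The regret is then at least a constant, so the same bound holds. Integrating as in Theorem 2 gives $c\gamma^2$. ∎

**Proof of Corollary 3.** For any schedule, let $\mathsf F$ be the mean number of positives found per case and $\mathsf W$ the mean workload. At $\lambda=t(1-q)/q$,
$$\mathbb E_q[qU_\lambda]=(1+t)\mathsf F-t\mathsf W .$$
By Theorem 1 and the density bound, no schedule in $\mathcal H$ exceeds the deployed value of this quantity by more than $\mathbb E_q[q\operatorname{Reg}_\lambda(\pi_\lambda)]\lesssim b\bar q\,\varepsilon_m$. If its $\mathsf W$ is no larger, the same bound applies to its advantage in $\mathsf F$. By part 1 of Theorem 1, the deployed value is at least that of $R$. At equal $\mathsf W$, this is the second claim. ∎
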